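\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ch}{\mathcal{C}}

\begin{document}
\begin{frontmatter}
\title{Mass Leakage of the Shifted Boundary Method in Narrow Gaps, and a Conservative Shift
with Geometry-Independent Stability for the Stokes Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shifted Boundary Method (SBM) adds to the Stokes continuity equation a boundary term that is
usually analysed as a small perturbation. We show that this term lets mass through the walls, and
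that the leak accumulates along narrow gaps. In a planar grid-aligned channel that is a fixed
number of cells wide and $N$ cells long, a small shift $\eta h$ makes the velocity stability
constant at least $c\eta N$ once $\eta N$ is large. For two touching discs whose common tangent
is a grid line, the constant is at least $ch^{-1/2}$. We remove the defect by shifting fluxes
instead of velocities in the mass balance of each cell. We analyse the new scheme for no-slip
problems on Cartesian grids in two and three dimensions, with discontinuous-pressure or
Taylor--Hood elements of any velocity degree $k\ge2$. It extrapolates from blocks of a fixed,
sufficiently large number of cells, and omits the shift where the boundary is unresolved. It is
stable with a constant independent of both mesh and domain, although the shift is of order $h$. If
the boundary has interior and exterior tangent balls whose radius is a fixed large multiple of $h$,
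the usual body-fitted energy error estimate holds, again with a domain-independent constant. A
block preconditioner gives a GMRES rate, in the natural inner product, that depends on the domain
only through its Hardy constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Pore spaces, packed beds and bodies in near contact are among the hardest flow domains to mesh,
and so they are a natural target for unfitted methods. The fluid in such domains moves through
passages that are much longer than they are wide. The inf-sup constant of the divergence is then
small~\cite{CO}, and it stays small however fine the mesh is. A conforming discretisation tolerates
this, because its velocity obeys an energy estimate in which the inf-sup constant does not appear.

The Shifted Boundary Method (SBM)~\cite{MS}, a descendant of boundary value
correction~\cite{BDT}, computes on the cells that lie inside the domain and transfers the boundary
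condition by extrapolation. Stokes discretisations of this kind are analysed
in~\cite{ACS1,ACS2,BHL,LNO}, on a fixed domain and for shifts that are small relative to the mesh
size. In the formulation considered here, the discrete divergence is not the transpose of the
discrete gradient, and the energy estimate is lost.

Wichrowski and Ajith~\cite{WA} recently proved mesh-independent GMRES convergence for a block
triangular preconditioner of the SBM--Stokes system. They assume a uniform inf-sup condition and a
shift of size $O(h^{1+\zeta})$, and they absorb the mismatch between divergence and gradient into
the inf-sup constant. Their experiments deteriorate markedly when the obstacles are separated by
narrow gaps, which they attribute to insufficient resolution. This raises two questions. Must the
shift really be small compared with the inf-sup constant? If so, can the method be changed so that
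the global shape of the domain no longer matters?

We answer both questions affirmatively on Cartesian grids, for element families that include the
pairs of~\cite{WA}.

\emph{The standard shift is not uniformly stable in narrow gaps.} In a planar grid-aligned channel
$N$ cells long, a small shift $\eta h$ amplifies certain loads by at least $c\eta N$ when $\eta N$
is large. This happens for any fixed number $J\ge2$ of cells across the channel. Even for a fluid at
rest, the error can exceed the usual bound by a factor proportional to $N$
(Theorem~\ref{thm:leak}). On the fixed domain outside two discs that touch along a grid line, the
stability constant grows at least like $h^{-1/2}$ (Corollary~\ref{cor:discs}). These are properties
of the discrete solution, so no preconditioner can remove them.

\emph{A conservative shift is uniformly stable.} We replace the cell mean of the leak by fluxes
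through the ribbons that the shift vector sweeps out. No cut cell is constructed. For no-slip
problems, stability then follows from a local smallness condition with a domain-independent
threshold (Theorem~\ref{thm:stab}). Extrapolation from large enough blocks of cells, applied where
the boundary is resolved, meets this condition with shifts of order $h$. When the whole boundary
is resolved, the body-fitted error estimate holds with a constant independent of aspect ratio,
topology and inf-sup constant (Theorem~\ref{thm:main}). Every symmetric positive definite Schur
complement preconditioner for the unshifted problem carries over to the new scheme
(Theorem~\ref{thm:fov}).

Several ingredients have precedents. The weighted SBM~\cite{Xu} was designed to reduce conservation
errors at moving boundaries. Integration along shift segments appears in the transfer-path method
of~\cite{CS} and in the Gap-SBM~\cite{Gap} for the Poisson and elasticity equations. Flux balances
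are the basis of embedded boundary finite volume methods~\cite{JC}, and extension operators built
from clouds of nodes were introduced into the SBM in~\cite{Zor}. Pressure norms adapted to slender
and perforated domains are developed in~\cite{SKKM,XXZGX,XXG}. We use the distance-weighted
inequality and preconditioner of Xin, Xie and Gong~\cite{XXG}, and prove for our spaces the discrete
comparison that they assume. To our knowledge, neither the instability nor a shifted Stokes scheme
with domain-independent constants appears in this literature.

Section~\ref{sec:method} formulates the two schemes and analyses the conservative one and its
preconditioner. Section~\ref{sec:impl} specifies the extrapolation and proves the error estimate.
Section~\ref{sec:gaps} proves the lower bounds for the standard scheme, and
Section~\ref{sec:concl} concludes.

\section{Method formulation}\label{sec:method}

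\subsection{SBM for the Stokes equations}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded open set that equals the interior of
its closure, and let $\Gamma=\partial\Omega$. We consider
\begin{equation}\label{eq:stokes}
 -\dv\sigma(u)+\nabla p=f,\qquad \dv u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma,
\end{equation}
where either $\sigma(u)=\nabla u$ or $\sigma(u)=\nabla u+\nabla u^T$.

A closed cell of a Cartesian grid of spacing $h$ is \emph{active} if it lies in $\overline\Omega$.
The surrogate domain $\Omega'$ is the interior of the union of the active cells. Its boundary
$\Gamma'$ has outward normal $\nu$. For $x\in\Gamma'$ let $x+\dd(x)$ be a nearest point of
$\Gamma$, so that $|\dd|\le2h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\Omega')$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Gamma')$.

The space $V_h$ consists of the continuous piecewise $\mathbb Q_k$ vector fields on
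$\overline{\Omega'}$, $k\ge2$, with no boundary condition. Its norm is given by
\[
 \|v\|_V^2=\|\nabla v\|^2+h^{-1}\|v\|_{\Gamma'}^2 .
\]
The pressure space $Q_h$ is either discontinuous $\mathbb P_m$ with $0\le m\le k-1$, or continuous
$\mathbb Q_{k-1}$ (Taylor--Hood). In the second case we put $m=k-1$.

Given linear boundary increments $\delta,\delta':V_h\to L^2(\Gamma')^n$, define
\begin{align*}
 a(u,v)&=(\sigma(u),\nabla v)-\langle\sigma(u)\nu,v\rangle-\langle u+\delta u,\sigma(v)\nu\rangle
        +\alpha h^{-1}\langle u+\delta u,v+\delta'v\rangle,\\
 b(v,q)&=-(\dv v,q)+\langle v\cdot\nu,q\rangle,\qquad
 b_s(u,q)=b(u,q)+\langle\delta u\cdot\nu,q\rangle .
\end{align*}
The \emph{standard scheme}, in the form used in~\cite{WA}, is
\begin{equation}\label{eq:standard}
 a(u_h,v)+b(v,p_h)=(f,v),\qquad b_s(u_h,q)=0
\end{equation}
for all $v\in V_h$ and all $q\in Q_h$ of mean zero, with
\begin{equation}\label{eq:cellwise}
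 \delta u(x)=u_T(x+\dd)-u_T(x),\qquad \delta'v=(\nabla v)\dd .
\end{equation}
Here $u_T$ is the polynomial of the adjacent active cell. We call
$\langle\delta u\cdot\nu,q\rangle$ the \emph{leak}.

Unless stated otherwise, constants hidden in $\lesssim$ depend only on $n$, $k$ and $\alpha$.

\subsection{Algebraic stability and the pressure norm}

Let $a_0$ be the symmetric form obtained for $\delta=\delta'=0$. Split $v\in V_h$ as
$v^0+v^\partial$, where $v^\partial$ retains only the nodal values on $\Gamma'$. Each such node
lies on a boundary face, so scaling gives
\begin{equation}\label{eq:split}
 v^0\in H^1_0(\Omega')^n,\qquad
 h^{-1}\|v^\partial\|+\|\nabla v^\partial\|\lesssim h^{-1/2}\|v\|_{\Gamma'} .
\end{equation}
Korn's first inequality for $v^0$ yields
$\|v\|_V\lesssim\|\sigma(v)\|+h^{-1/2}\|v\|_{\Gamma'}$. By the discrete trace inequality, $a_0$ is
therefore bounded and $a_0(v,v)\gtrsim\|v\|_V^2$, provided that $\alpha\ge\alpha_0(n,k)$. We fix
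such an $\alpha$.

Let $\bar q$ be the cellwise mean of $q$. Give each interior face $F$ a unit normal $\nu_F$,
pointing from a cell $T$ to a cell $T'$, and put $[q]=q|_T-q|_{T'}$. We use the seminorms
\[
 |q|_S=\sup_{v\in V_h}\frac{b(v,q)}{\|v\|_V},\qquad
 |q|_h^2=\|q-\bar q\|^2+h^n\sum_{F\text{ interior}}[\bar q]_F^2,\qquad
 \|\nabla q\|_{-1}=\sup_{v\in H^1_0(\Omega')^n}\frac{(q,\dv v)}{\|\nabla v\|}.
\]
The first is the Schur complement norm of the unshifted problem. In narrow domains it is much weaker
than $\|q\|$, but it always controls local pressure differences. The proof follows~\cite{BP,Ver}.

\begin{lemma}[local pressure control]\label{lem:local}
For $q\in Q_h$ and $w\in H^1(\Omega')^n$,
\begin{align}
 |b(w,q)|&\lesssim(h^{-1}\|w\|+\|\nabla w\|)\,|q|_h,\label{eq:bw}\\
 |q|_h+\|\nabla q\|_{-1}&\lesssim|q|_S .\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
Cellwise integration by parts gives
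\begin{equation}\label{eq:parts}
 b(w,q)=\sum_T(w,\nabla q)_T-\sum_{F\text{ interior}}\int_F[q]\,w\cdot\nu_F ,
\end{equation}
and \eqref{eq:bw} follows from trace and inverse inequalities.

Let $\beta_i$ be the quadratic bubble of height one in the variable $x_i$ on each cell. For
discontinuous pressures, the test field $h^2\beta_1\cdots\beta_n\nabla q$ shows that
$\|q-\bar q\|\lesssim|q|_S$. Next take $v=-h\sum_F[\bar q]_F\beta_F\nu_F$, where $\beta_F$ is the
$\mathbb Q_2$ bubble of the interior face $F$. Then
\[
 b(v,\bar q)\gtrsim h^n\sum_F[\bar q]_F^2\gtrsim\|v\|_V^2,\qquad
 |b(v,q-\bar q)|\lesssim\|v\|_V\|q-\bar q\|,
\]
so $|q|_h\lesssim|q|_S$. For Taylor--Hood pressures take $v_i=h^2\beta_i\partial_iq$. This
function vanishes on faces normal to the $x_i$-axis, and on the other faces $\partial_iq$ is a
tangential derivative. Hence $v\in V_h$. Since $b(v,q)\gtrsim h^2\|\nabla q\|^2$ and
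$\|v\|_V\lesssim h\|\nabla q\|$, we get $|q|_h\lesssim h\|\nabla q\|\lesssim|q|_S$.

Finally, extend $v\in H^1_0(\Omega')^n$ by zero, and let $v_h$ be its Cl\'ement interpolant on the
full grid. Then $h^{-1}\|v-v_h\|+\|v_h\|_V\lesssim\|\nabla v\|$. Writing
$b(v,q)=b(v_h,q)+b(v-v_h,q)$ and using \eqref{eq:bw} bounds $\|\nabla q\|_{-1}$.
\end{proof}

Thus $|\cdot|_S$ and $|\cdot|_h$ vanish exactly on the pressures that are constant on each
component of $\Omega'$. We denote the $L^2$-orthogonal complement of these pressures by $Q_h^0$.

\subsection{The conservative shift}

The leak depends on the level of the pressure, which $|\cdot|_S$ does not control. We replace it by
a term that depends only on pressure differences.

A \emph{ridge} is a vertex of the grid if $n=2$ and an edge if $n=3$. A \emph{boundary ridge} is a
ridge of a face in $\Gamma'$. For $n=3$, fix a unit tangent $\tau_e$ on each ridge $e$. The flux of
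a field $u$ through the ribbon $\{x+t\dd(x):x\in e,\ 0\le t\le1\}$ is
\begin{equation}\label{eq:ribbon}
 \Phi_e(u)=\int_e\int_0^1\det\big(u(x+t\dd),\ \dd,\ \tau_e+t\,\partial_{\tau_e}\dd\big)\,dt\,ds .
\end{equation}
For $n=2$, here and below, the last column of each determinant is omitted and $\int_e$ means
evaluation at $e$.

Let $\gamma=(\gamma_e)$ be numbers attached to the boundary ridges, with $\gamma_e=0$ on all other
ridges. For a face $F$ with normal $\nu_F$, put
\[
 g_F(\gamma)=\sum_{e\subset\partial F}\det(\nu_F,\mu_{F,e},\tau_e)\,\gamma_e ,
\]
where $\mu_{F,e}$ is the outward unit conormal of $F$ along $e$. On boundary faces, $\nu_F=\nu$.

\begin{lemma}[flux form]\label{lem:flux}
\textup{(i)} For every $\gamma$ and every $q\in Q_h$,
\[
 \sum_{F\subset\Gamma'}\bar q\,g_F(\gamma)=-\sum_{F\text{ interior}}[\bar q]_F\,g_F(\gamma),
\]
and this number is bounded in modulus by $C\big(h^{-n}\sum_e\gamma_e^2\big)^{1/2}|q|_h$.

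\textup{(ii)} Let $\dd$ be Lipschitz on a boundary face $F$. Let $u$ be $C^1$ and divergence-free on
the prism $\{x+t\dd(x):x\in F,\ 0\le t\le 1\}$, and let $u$ vanish on $\Gamma$. Then
$\int_Fu\cdot\nu+g_F(\Phi(u))=0$.
\end{lemma}

\begin{proof}
(i) Give the faces of a cell $T$ their outward normals. For two faces that meet in a ridge, the
normal of each is the conormal of the other, so the two determinants have opposite signs. Hence
$\sum_{F\subset\partial T}g_F(\gamma)=0$. Multiply by $\bar q|_T$ and sum over the active cells.
This gives the identity, and the Cauchy--Schwarz inequality gives the bound.

(ii) Pull the closed flux form of $u$ back to $F\times[0,1]$ by the Lipschitz map
$(x,t)\mapsto x+t\dd(x)$, which need not be injective, and apply Stokes' theorem. The side $t=1$
contributes zero, the side $t=0$ contributes $-\int_Fu\cdot\nu$, and the lateral sides contribute
$-g_F(\Phi(u))$.
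\end{proof}

Now let $\gamma_e(\cdot)$ be linear functionals on $V_h$, one for each boundary ridge. In
Section~\ref{sec:impl} they are chosen to approximate $\Phi_e$. Define
\[
 b_c(u,q)=b(u,q)+\langle\delta u\cdot\nu,\,q-\bar q\rangle
          +\sum_{F\subset\Gamma'}\bar q\,g_F(\gamma(u)).
\]
The \emph{conservative scheme} seeks $(u_h,p_h)\in V_h\times Q_h^0$ such that
\begin{equation}\label{eq:cons}
 a(u_h,v)+b(v,p_h)=(f,v),\qquad b_c(u_h,q)=0\qquad\forall(v,q)\in V_h\times Q_h .
\end{equation}
It has the same unknowns as \eqref{eq:standard}. For discontinuous pressures, \eqref{eq:parts} and
Lemma~\ref{lem:flux}(i) show that the fluxes $\int_Fu_h\cdot\nu_F+g_F(\gamma(u_h))$ through the
interior faces balance exactly in every cell. Each interior face has in effect been prolonged to
the true wall.

\begin{assumption}[small local corrections]\label{ass:small}
For some $\varepsilon\le\varepsilon_0$ and all $v\in V_h$,
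\begin{equation}\label{eq:small}
 h^{-1}\|\delta v\|_{\Gamma'}^2+h^{-1}\|\delta'v\|_{\Gamma'}^2+h^{-n}\sum_e\gamma_e(v)^2
 \le\varepsilon^2\|\nabla v\|^2 .
\end{equation}
Here $\varepsilon_0=\varepsilon_0(n,k,\alpha)>0$ is fixed by the proofs of
Theorems~\ref{thm:stab} and~\ref{thm:fov}.
\end{assumption}

Section~\ref{sec:impl} verifies this assumption for shifts of order $h$.

\begin{theorem}[geometry-independent stability]\label{thm:stab}
Under Assumption~\ref{ass:small}, every $(u,p)\in V_h\times Q_h$ satisfies
\begin{equation}\label{eq:stab}
 \|u\|_V+|p|_S\lesssim\sup_{v\in V_h}\frac{a(u,v)+b(v,p)}{\|v\|_V}
 +\sup_{q\in Q_h^0}\frac{b_c(u,q)}{|q|_S},
\end{equation}
and \eqref{eq:cons} has a unique solution.
\end{theorem}

\begin{proof}
The discrete trace inequality, \eqref{eq:small}, Lemma~\ref{lem:flux}(i) and \eqref{eq:local} give
\begin{equation}\label{eq:pert}
 |(a-a_0)(u,v)|\lesssim\varepsilon\|u\|_V\|v\|_V,\qquad
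 |(b_c-b)(u,q)|\lesssim\varepsilon\|u\|_V|q|_h\lesssim\varepsilon\|u\|_V|q|_S .
\end{equation}
In particular $b_c$, like $b$, vanishes on locally constant pressures, so we may restrict both
trial and test pressures to $Q_h^0$. In the norms $\|\cdot\|_V$ and $|\cdot|_S$, the continuity and
inf-sup constants of $b$ both equal one. Brezzi's theorem~\cite{Bre} gives \eqref{eq:stab} with
$(a_0,b)$ in place of $(a,b_c)$. For $\varepsilon_0$ small, the perturbations \eqref{eq:pert} are
absorbed into the left-hand side. The system on $V_h\times Q_h^0$ is square, so it is uniquely
solvable.
\end{proof}

\subsection{Field-of-values analysis of the preconditioned system}

Let $A,A_0,B,B_c$ be the matrices of $a,a_0,b,b_c$ on $V_h$ and $Q_h^0$, and put
\[
 \mathcal A=\begin{bmatrix}A&B^T\\B_c&0\end{bmatrix},\qquad
 \mathcal P=\begin{bmatrix}\tilde A&B^T\\0&-S_0\end{bmatrix},\qquad
 \mathcal H=\operatorname{diag}(A_0^{-1},S_0^{-1}).
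\]
The algebra below is that of~\cite[Corollary~1]{WA}. What changes is that \eqref{eq:pert} is a
relative bound, so the admissible shift does not depend on the quality of $S_0$.

\begin{theorem}[field-of-values bounds]\label{thm:fov}
Let Assumption~\ref{ass:small} hold. Let $\|I-\tilde A^{-1}A_0\|_{A_0}\le\frac14$; the choice
$\tilde A=A$ is admissible. Let $S_0$ be symmetric positive definite, with
$\sigma_-^2S_0\le BA_0^{-1}B^T\le\sigma_+^2S_0$ and $\sigma_->0$. Then, for all $y$,
\[
 \langle\mathcal A\mathcal P^{-1}y,y\rangle_{\mathcal H}\ge
 \frac{\|y\|_{\mathcal H}^2}{8(2+\sigma_-^{-2})},\qquad
 \|\mathcal A\mathcal P^{-1}y\|_{\mathcal H}\lesssim(1+\sigma_+)^2\|y\|_{\mathcal H}.
\]
Hence right-preconditioned GMRES in the $\mathcal H$-inner product converges with a factor bounded
away from one in terms of $n,k,\alpha$ and $\sigma_\pm$.
\end{theorem}

\begin{proof}
Put $\hat A=A_0^{-1/2}AA_0^{-1/2}$, $G=A_0^{1/2}\tilde A^{-1}A_0^{1/2}$,
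$K=S_0^{-1/2}BA_0^{-1/2}$ and $K_c=S_0^{-1/2}B_cA_0^{-1/2}$. Write
$y=(A_0^{1/2}z_1,S_0^{1/2}z_2)$, $w=K^Tz_2$ and $s=z_1+w$. In the variable $z$, the
$\mathcal H$-inner product is Euclidean, and back-substitution shows that
$\mathcal A\mathcal P^{-1}$ acts as
\[
 Xz=(\hat AGs-w,\ K_cGs).
\]
By \eqref{eq:pert}, $\|\hat A-I\|\lesssim\varepsilon$ and $|K_c^Tz_2-w|\lesssim\varepsilon|w|$.
The first bound shows that $\tilde A=A$ is admissible. Since $\|G-I\|\le\frac14$,
\[
 Xz\cdot z\ge Gs\cdot s-w\cdot s+|w|^2-C\varepsilon(|s|^2+|w|^2)\ge\tfrac18(|s|^2+|w|^2)
\]
for $\varepsilon_0$ small. The lower bound follows from $|z_1|^2\le2(|s|^2+|w|^2)$ and
$\sigma_-|z_2|\le|w|$. The upper bound follows from $\|K\|+\|K_c\|\lesssim\sigma_+$. The
conclusion for GMRES is the estimate of~\cite{EES,Sta}.
\end{proof}

For $S_0$ we take the distance-weighted block of~\cite{XXG}. Let $\omega=h+\dist(\cdot,\Gamma)$,
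let $M$ be the mass matrix on $Q_h^0$, and let $L$ be the matrix on $Q_h^0$ of
\[
 L(r,r)=\sum_T\|\omega\nabla r\|_T^2+h^{-1}\sum_{F\text{ interior}}\|\omega[r]\|_F^2 .
\]
Define $S_0^{-1}=M^{-1}+L^{-1}$. Equivalently,
$|q|_{S_0}^2=\min_{r\in Q_h}\big(\|q-r\|^2+L(r,r)\big)$.

\begin{corollary}[convergence independent of gap widths]\label{cor:gmres}
Suppose that $\|v/\dist(\cdot,\Gamma)\|_\Omega\le C_H\|\nabla v\|_\Omega$ for all
$v\in H^1_0(\Omega)$. Then $|q|_{S_0}\lesssim|q|_S\lesssim(1+C_H)|q|_{S_0}$. With this $S_0$, the
GMRES bound of Theorem~\ref{thm:fov} depends only on $n,k,\alpha$ and $C_H$.
\end{corollary}

\begin{proof}
\emph{Step 1: upper bound.} By \eqref{eq:split} and Hardy's inequality for $v^0$, we have
$\|v/\omega\|\lesssim(1+C_H)\|v\|_V$ on $V_h$. Also $|b(v,q-r)|\lesssim\|v\|_V\|q-r\|$, and
\eqref{eq:parts} gives $|b(v,r)|\lesssim\|v/\omega\|\,L(r,r)^{1/2}$.

\emph{Step 2: lower bound.} Theorem~3.1 of~\cite{XXG} states that on every bounded connected open
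set $D$, for $q\in L^2(D)$,
\[
 \inf_{\phi\in L^2(D)\cap H^1_{\rm loc}(D)}
 \big(\|q-\phi\|_D+\|\dist(\cdot,\partial D)\nabla\phi\|_D\big)\le C(n)\|\nabla q\|_{-1,D}.
\]
Apply this on the components of $\Omega'$. By \eqref{eq:local} we obtain $\phi$ with
$\|q-\phi\|+\|\dist(\cdot,\Gamma')\nabla\phi\|\lesssim|q|_S$, and hence
$\|q-\bar\phi\|\lesssim|q|_S$.

Let $F$ separate $T$ and $T'$. If neither cell touches $\Gamma'$, then
$\omega\lesssim\dist(\cdot,\Gamma')$ on both, and Poincar\'e's inequality bounds
$h^{-1}\|\omega[\bar\phi]\|_F^2$ by $C\|\dist(\cdot,\Gamma')\nabla\phi\|^2_{T\cup T'}$.
Otherwise $\omega\lesssim h$ on $F$, and the same term is bounded by
$C(h^n[\bar q]_F^2+\|q-\phi\|^2_{T\cup T'})$. Thus $L(\bar\phi,\bar\phi)\lesssim|q|_S^2$. For
discontinuous pressures take $r=\bar\phi$.

For Taylor--Hood pressures, obtain $r$ from $\bar\phi$ by averaging at the nodes. Averaging is
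$L^2$-stable and leaves $q$ fixed, so $\|q-r\|\lesssim|q|_S$. On a cell that does not touch
$\Gamma'$, $\nabla r$ is controlled by the neighbouring jumps of $\bar\phi$. On the other cells,
$\|\omega\nabla r\|_T\lesssim\|q-\bar q\|_T+\|q-r\|_T$. Hence $L(r,r)\lesssim|q|_S^2$.
\end{proof}

\begin{remark}[the Hardy constant]
By Ancona's results~\cite{Anc}, $C_H\le4$ for simply connected planar domains, and $C_H$ is
uniformly bounded whenever the complement of $\Omega$ fills a fixed fraction of every ball centred
on $\Gamma$. Lengthening a channel, or closing the gap between two discs of fixed size in a fixed
box, therefore does not affect the GMRES bound.
\end{remark}

\section{Implementation details}\label{sec:impl}

\subsection{Extrapolation}

To each boundary face or boundary ridge $s$ we attach a linear map $E_s$ from $V_h$ to vector
polynomials, and we set
\begin{equation}\label{eq:extrap}
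\begin{aligned}
 \delta v(x)&=E_Fv(x+\dd)-E_Fv(x)\qquad(x\in F),\\
 \gamma_e(v)&=\int_e\int_0^1\det\big(E_ev(x+t\dd)-E_ev(x+\dd),\ \dd,\
 \tau_e+t\,\partial_{\tau_e}\dd\big)\,dt\,ds .
\end{aligned}
\end{equation}
Subtracting $E_ev(x+\dd)$ is consistent because the exact velocity vanishes on $\Gamma$. As a
result, both quantities depend only on the gradient of the extrapolant.

If $E_sv$ is the polynomial of one adjacent cell, then $\delta$ is that of \eqref{eq:cellwise}.
With $\delta'$ as in \eqref{eq:cellwise}, inverse estimates give \eqref{eq:small} with
$\varepsilon\lesssim\max|\dd|/h$, provided that $|\partial_{\tau_e}\dd|\lesssim1$ when $n=3$. For
small shifts it is therefore enough to replace $b_s$ by $b_c$.

For shifts of order $h$ we extrapolate from a block of cells. Fix an integer $\Lambda\ge2$ and put
$\varrho=2\Lambda h$. Let $y_s$ be a point of $\Gamma$ nearest to the centre of $s$. We call $s$
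\emph{resolved} if every point of $\Gamma\cap B(y_s,10\varrho)$ lies on the boundaries of two open
balls of radius $100\varrho$, one in $\Omega$ and one in its complement. These balls define an
outward normal $\nu_\Gamma$.

For resolved $s$, the ball $B_s=B(y_s-2\varrho\,\nu_\Gamma(y_s),\varrho)$ lies in $\Omega$ and
contains a cube $D_s$ made of $\Lambda^n$ active cells. Let $E_s$ be the $L^2(D_s)$-projection onto
$\mathbb P_k^n$. For unresolved $s$ we omit the shift, that is, we put $\delta=0$ or $\gamma_s=0$.
We take $\delta'=0$, and call the resulting method the \emph{block scheme}.

We record three consequences of the ball condition. For $y,y'\in\Gamma\cap B(y_s,10\varrho)$, it
gives
\[
 |(y-y')\cdot\nu_\Gamma(y)|\le\frac{|y-y'|^2}{200\varrho},\qquad
 |\nu_\Gamma(y)-\nu_\Gamma(y')|\le\frac{|y-y'|}{100\varrho}.
\]
First, this part of $\Gamma$ lies on a graph with Lipschitz constant at most one. Second, the
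nearest-point map is single-valued and $2$-Lipschitz on $s$. Third,
$(y-z)\cdot\nu_\Gamma(y)>0$ for $z\in B_s$ and $y\in\Gamma\cap B(y_s,4\varrho)$. Hence
$O_s=\Omega\cap B(y_s,4\varrho)$ is star-shaped with respect to $B_s$. All points $x+t\dd(x)$ with
$x\in s$ and $0\le t\le1$ lie in $\overline{O_s}$.

\begin{lemma}[block extrapolation]\label{lem:block}
The block scheme satisfies \eqref{eq:small} with $\varepsilon\lesssim\Lambda^{-1/2}$.
\end{lemma}

\begin{proof}
The projection $E_s$ reproduces constants. Norm equivalence for polynomials and Poincar\'e's
inequality on $D_s$ give $|\nabla E_sv|\lesssim\varrho^{-n/2}\|\nabla v\|_{D_s}$ on
$B(y_s,4\varrho)$. Since $|\dd|\le2h$ and $|\partial_{\tau_e}\dd|\le3$,
\[
 h^{-1}\|\delta v\|_F^2\lesssim\Lambda^{-n}\|\nabla v\|_{D_F}^2,\qquad
 h^{-n}\gamma_e(v)^2\lesssim\Lambda^{-n}\|\nabla v\|_{D_e}^2 .
\]
If $D_{s'}$ meets $D_s$, then the centre of $s'$ is within $2h$ of
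$\Gamma\cap\overline{B(y_s,6\varrho)}$. By the graph property there are $O(\Lambda^{n-1})$ such
$s'$. Summing over $s$ proves the claim.
\end{proof}

\subsection{Stability and accuracy of the block scheme}

\begin{theorem}[domain-independent estimates]\label{thm:main}
There is $\Lambda_0=\Lambda_0(n,k,\alpha)$ such that the following holds for
$\Lambda\ge\Lambda_0$.

\textup{(a)} For every $\Omega$ and $h$, the block scheme satisfies the conclusions of
Theorems~\ref{thm:stab} and~\ref{thm:fov}.

\textup{(b)} Suppose in addition that $\Omega$ satisfies the interior and exterior ball conditions
with radius $200\Lambda h$, and that $(u,p)\in H^{k+1}(\Omega)^n\times H^{m+1}(\Omega)$ solves
\eqref{eq:stokes}. Let $p_I\in Q_h$ be the cellwise $L^2$-projection of $p$, or its nodal
interpolant in the Taylor--Hood case. Then
\begin{equation}\label{eq:error}
 \|u-u_h\|_V+|p_I-p_h|_S\le C\big(h^k|u|_{k+1,\Omega}+h^{m+1}|p|_{m+1,\Omega}\big),
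\end{equation}
where $C$ depends only on $n,k,\alpha$ and $\Lambda$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:block}. In (b), every face and ridge is resolved, and hidden
constants may depend on $\Lambda$. Let $u_I$ be the nodal interpolant of $u$.

\emph{Step 1: extrapolation error.} By the Bramble--Hilbert lemma on the star-shaped set
$O_s$~\cite[Chapter~4]{BS}, there is $P\in\mathbb P_k^n$ with
$\|u-P\|_{L^\infty(O_s)}\lesssim h^{k+1-n/2}|u|_{k+1,O_s}$. Since $E_su_I-P=E_s(u-P)_I$, the same
bound holds for $u-E_su_I$. As $u(x+\dd)=0$, we have on a boundary face $F$
\[
 \delta u_I(x)+u(x)=(E_Fu_I-u)(x+\dd)-(E_Fu_I-u)(x).
\]
The difference $\gamma_e(u_I)-\Phi_e(u)$ likewise involves only $E_eu_I-u$. The overlap of the sets
$O_s$ is bounded in terms of $\Lambda$, so
\begin{equation}\label{eq:exterr}
 h^{-1}\|\delta u_I+u\|_{\Gamma'}^2+h^{-n}\sum_e\big(\gamma_e(u_I)-\Phi_e(u)\big)^2
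 \lesssim h^{2k}|u|_{k+1,\Omega}^2 .
\end{equation}

\emph{Step 2: momentum residual.} Integration by parts in \eqref{eq:stokes} gives
$(f,v)=(\sigma(u),\nabla v)-\langle\sigma(u)\nu,v\rangle+b(v,p)$. Therefore
\begin{align*}
 a(u_I,v)+b(v,p_I)-(f,v)={}&(\sigma(u_I-u),\nabla v)-\langle\sigma(u_I-u)\nu,v\rangle+b(v,p_I-p)\\
 &+\big\langle(u_I-u)+(\delta u_I+u),\ \alpha h^{-1}v-\sigma(v)\nu\big\rangle .
\end{align*}
By cellwise interpolation estimates and \eqref{eq:exterr}, this is bounded by $\|v\|_V$ times the
right-hand side of \eqref{eq:error}.

\emph{Step 3: continuity residual.} Since $k\ge2$ and $n\le3$, the field $u$ is $C^1$ up to the
boundary. Also $b(u,q)=\langle u\cdot\nu,q\rangle$. Lemma~\ref{lem:flux}(ii) thus gives
\[
 b(u,q)-\langle u\cdot\nu,q-\bar q\rangle+\sum_{F\subset\Gamma'}\bar q\,g_F(\Phi(u))=0 .
\]
Subtracting this identity,
\[
 b_c(u_I,q)=b(u_I-u,q)+\langle(\delta u_I+u)\cdot\nu,q-\bar q\rangle
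 +\sum_{F\subset\Gamma'}\bar q\,g_F\big(\gamma(u_I)-\Phi(u)\big).
\]
By \eqref{eq:bw}, Lemma~\ref{lem:flux}(i) and \eqref{eq:exterr}, each term is
$\lesssim h^k|u|_{k+1,\Omega}|q|_h\lesssim h^k|u|_{k+1,\Omega}|q|_S$. Apply \eqref{eq:stab} to
$(u_I-u_h,p_I-p_h)$ and use the triangle inequality.
\end{proof}

\section{The standard shift in narrow gaps}\label{sec:gaps}

In this section $n=2$, and $\delta,\delta'$ are given by \eqref{eq:cellwise}. Let
$C_{\rm stab}\in[0,\infty]$ be the least constant such that every solution of \eqref{eq:standard},
for every load $f$, satisfies
\[
 \|u_h\|_V\le C_{\rm stab}\sup_{v\in V_h}\frac{(f,v)}{\|v\|_V}.
\]
Without a shift, $C_{\rm stab}\lesssim1$ on every domain.

\begin{assumption}[a straight passage]\label{ass:channel}
The rectangle $\ch=(0,Nh)\times(0,Jh)$, $J\ge2$, consists of active cells, and its horizontal sides
lie in $\Gamma'$. Number its columns $C_0,\dots,C_{N-1}$. For $1\le i\le N-2$ there are numbers
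$d_i^\pm\in[0,\eta_0]$ with $d_i^+\ge\eta>0$, such that $|\dd/h-d_i^\pm\nu|\le\kappa/N$ on the top
($+$) and bottom ($-$) face of $C_i$. Consecutive values of $d_i^+$, and of $d_i^-$, differ by at
most $\kappa/N$.
\end{assumption}

\begin{theorem}[accumulation of the leak]\label{thm:leak}
There is $\eta_0=\eta_0(k,\alpha,J)\in(0,1)$, and there are $c,C>0$ depending also on $\kappa$,
such that the following holds whenever $0<\eta\le\eta_0$ and $\eta N\ge C$.

\textup{(a)} Under Assumption~\ref{ass:channel}, $C_{\rm stab}\ge c\,\eta N$.

\textup{(b)} Let $\Omega=(0,Nh)\times(0,(J+\eta)h)$. There is a smooth function $\phi$ such that for
$f=\nabla\phi$, whose exact velocity is zero, every solution of \eqref{eq:standard} satisfies
\[
 \|u_h\|_V\ge c_\eta\,N\,h^{m+1}|\phi|_{m+1,\Omega}>0 .
\]
The constant $c_\eta$ is independent of $N$ and $h$.
\end{theorem}

\begin{proof}
By scaling we take $h=1$. Constants may now depend on $J$ and $\kappa$. We identify each column
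with $C_*=(0,1)\times(0,J)$. The finite element fields on $C_*$ form a space of fixed dimension, and
the contribution of a column to $\|\cdot\|_V$ is a norm on it. We call such a field
\emph{periodic} if its traces on the two vertical sides agree. Let $\ch'=(1,N-1)\times(0,J)$, and
let $W\subset V_h$ consist of the fields supported in $\overline{\ch'}$. By the choice of $C$ we
may assume $\kappa/N\le\eta_0$.

\emph{Step 1: the wall can absorb any source.} We claim that
\begin{equation}\label{eq:absorb}
 \eta\|q\|_{\ch'}\lesssim s:=\sup_{w\in W}\frac{b_s(w,q)}{\|w\|_V}\qquad\forall q\in Q_h .
\end{equation}
Note that constants are not excluded. Use the test fields of Lemma~\ref{lem:local} on $\ch'$. In the
Taylor--Hood case, multiply the second component by the piecewise linear function of $x$ that is
zero at the ends of $\ch'$ and one on the grid lines between them. Its degree in $x$ remains at most
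$k$. These fields lie in $W$. Bounding the leak by an inverse estimate, we find
\begin{equation}\label{eq:osc}
 |q|_{h,\ch'}\le C(k)\big(s+\eta_0\|q\|_{\ch'}\big).
\end{equation}

Let $L_j$ be the Legendre polynomials, and put $\psi(t)=L_k(2t-1)-L_{k-1}(2t-1)$. Then $\psi(1)=0$,
$|\psi'(0)|=2k^2$, and $\psi$ is orthogonal to $\mathbb P_{k-2}$ on $(0,1)$. On the top cell of
$C_i$ define
\[
 w_i=\big(0,\ x(1-x)\,\psi(J-y)\big),
\]
and extend it by zero. By \eqref{eq:parts} and orthogonality, $b(w_i,q)=0$ for every $q$. The leak
of $w_i$, however, is
\[
 b_s(w_i,q)=\big(\psi(-d_i^+)-\psi(0)\big)c_i+O(N^{-1})\|q\|_{C_i},\qquad
 c_i=\int_0^1x(1-x)\,q|_{C_i}(x,J)\,dx .
\]
For $\eta_0$ small, $|\psi(-d_i^+)-\psi(0)|\ge k^2\eta$. Testing with $\sum_i\pm c_iw_i$ gives
$(\sum_ic_i^2)^{1/2}\lesssim s/\eta+(\eta N)^{-1}\|q\|_{\ch'}$. Norm equivalence in each column
gives $\|q\|_{\ch'}\le C(k,J)\big((\sum_ic_i^2)^{1/2}+|q|_{h,\ch'}\big)$. Combine these bounds with
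\eqref{eq:osc}. For $\eta_0$ small and $\eta N$ large, the terms in $\|q\|_{\ch'}$ are absorbed, and
\eqref{eq:absorb} follows.

\emph{Step 2: summation by parts.} Let $R_i$ be linear functionals on the column space that vanish
on periodic fields. Suppose that $R_0=R_{N-1}=0$ and $\|R_{i+1}-R_i\|\lesssim N^{-1}$. Then
$R_i(v)=\lambda_i\big(v(1,\cdot)-v(0,\cdot)\big)$ for functionals $\lambda_i$ on the trace space,
with $\|\lambda_{i+1}-\lambda_i\|\lesssim N^{-1}$. Summation by parts and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:abel}
 \Big|\sum_iR_i(v|_{C_i})\Big|\lesssim N^{-1/2}\|v\|_V\qquad\forall v\in V_h .
\end{equation}

\emph{Step 3: discrete Poiseuille flow.} Let $a_i$ and $b_{s,i}$ be the contributions of $C_i$ to
$a$ and $b_s$, with the shift frozen at $d_i^\pm\nu$. They differ from the true contributions by
$O(N^{-1})$. Put
\[
 \ell(v)=\int_{C_*}v_1\quad\text{if }m\ge1,\qquad
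 \ell(v)=\frac12\int_0^J\big(v_1(0,y)+v_1(1,y)\big)\,dy\quad\text{if }m=0 .
\]
The coercivity proof for $a_0$ applies to periodic fields, so $a_i$ is coercive on them for
$\eta_0$ small. Let $U_i$ be the periodic field with $a_i(U_i,v)+\ell(v)=0$ for all periodic $v$.
Its norm is bounded above and below. It depends on $d_i^\pm$ in a Lipschitz way, so
$U_{i+1}-U_i=O(N^{-1})$.

We have $b_{s,i}(U_i,\cdot)=0$. For $m\ge1$, integration by parts shows that
\[
 U_i=\big(\tfrac12(y+d_i^-)(y-J-d_i^+),\,0\big),
\]
which is divergence-free and has no vertical component. For $m=0$, the map
$v\mapsto(v_1,-v_2)(1-x,y)$ preserves $a_i$ and $\ell$. By uniqueness, the second component of $U_i$
is odd about $x=\frac12$. So the leak and the fluxes through the horizontal faces vanish, and the
fluxes through the vertical faces cancel by periodicity.

\emph{Step 4: proof of \textup{(a)}.} Fix a nonzero $\zeta\in C_c^\infty(0,1)$ that is odd about
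$\frac12$, and put $\theta_i=\zeta'(i/N)$. Define $u^0\in W$ by taking $\theta_iU_i$ on $C_i$ and
averaging the nodal values on the vertical grid lines. Then $u^0=\theta_iU_i+O(N^{-1})$ on $C_i$,
so $\|u^0\|_V\gtrsim N^{1/2}$. By Step~3,
\[
 |b_s(u^0,q)|\lesssim N^{-1/2}\|q\|_{\ch'} .
\]
Let $p$ be the piecewise linear interpolant of $N\zeta(x/N)$ if $m\ge1$, and let $p=N\zeta(i/N)$ on
$C_i$ if $m=0$. By \eqref{eq:parts},
\[
 a(u^0,v)+b(v,p)=\sum_i\theta_i\big(a_i(U_i,v|_{C_i})+\ell(v|_{C_i})\big)+O(N^{-1/2})\|v\|_V ,
\]
and the sum is $O(N^{-1/2})\|v\|_V$ by \eqref{eq:abel}.

By \eqref{eq:absorb} and duality, there is $w\in W$ with $b_s(w,\cdot)=-b_s(u^0,\cdot)$ and
$\|w\|_V\lesssim\eta^{-1}N^{-1/2}$. For $\eta N$ large, the field $u=u^0+w$ satisfies
\[
 b_s(u,\cdot)=0,\qquad\|u\|_V\gtrsim N^{1/2},\qquad
 |a(u,v)+b(v,p)|\lesssim\eta^{-1}N^{-1/2}\|v\|_V .
\]
The functional $a(u,\cdot)+b(\cdot,p)$ on $V_h$ has the form $(f,\cdot)$. This proves (a).

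\emph{Step 5: proof of \textup{(b)}.} Assumption~\ref{ass:channel} holds with $\kappa=0$,
$d_i^+=\eta$ and $d_i^-=0$. Constants may now depend on $\eta$. Restrict the column system to
velocities $(0,w(y))$ and pressures $r(y)$. This square system has the constant pressure in its
kernel. Hence it has a nonzero left null vector $(Z,Q)$, independent of $N$:
\[
 b((0,Z),r)=0\quad\forall r,\qquad a_i((0,w),(0,Z))+b_{s,i}((0,w),Q)=0\quad\forall w .
\]
On a periodic field $u$, the functional $R(u)=a_i(u,(0,Z))+b_{s,i}(u,Q)$ depends only on the
$x$-average of $u_2$, and so it vanishes. If $Z$ were zero, integration in $x$ would likewise give
$b_s(\cdot,Q)=0$ on $W$, and then $Q=0$ by \eqref{eq:absorb}. Thus $Z\ne0$, and there is a polynomial
$P$ with $\int_0^JP'Z\,dy\ne0$.

Take $\phi=\zeta(x/N)P(y)$, so that $0<|\phi|_{m+1,\Omega}\lesssim N^{1/2}$. Let $\zeta_h$ be the
piecewise linear interpolant of $\zeta(x/N)$. Test \eqref{eq:standard} with $v=(0,\zeta_hZ)$, and
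with $q=\zeta_hQ$ for Taylor--Hood pressures or $q=\bar\zeta_hQ$ otherwise. This $q$ has mean zero
because $\zeta$ is odd. The first null-vector identity, applied for each fixed $x$, gives
$b(v,p_h)=0$. Therefore
\[
 (f,v)=a(u_h,v)+b_s(u_h,q)=\sum_i\zeta(i/N)\,R(u_h|_{C_i})+O(N^{-1/2})\|u_h\|_V .
\]
By \eqref{eq:abel}, $|(f,v)|\lesssim N^{-1/2}\|u_h\|_V$. On the other hand,
$|(f,v)|=\big|\int_0^N\zeta(x/N)\zeta_h\,dx\int_0^JP'Z\,dy\big|\gtrsim N$. Hence
$\|u_h\|_V\gtrsim N^{3/2}$.
\end{proof}

\begin{corollary}[discs in near contact]\label{cor:discs}
Let $\Omega$ be a box from whose interior two closed discs of radius $R$, centred at
$(0,\pm(R+g/2))$, have been removed. Let $y=0$ be a grid line, and let $0\le g\le Gh$. If $R/h$ is
sufficiently large in terms of $k,\alpha,G$, then
\[
 C_{\rm stab}\ge c(k,\alpha,G)\,(R/h)^{1/2}.
\]
In particular, for touching discs the standard scheme is not uniformly stable as $h\to0$.
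\end{corollary}

\begin{proof}
The walls of the gap are $y=\pm Y(x)$, where $Y(x)=g/2+R-\sqrt{R^2-x^2}$. Put
$j=\lceil G/2\rceil+1$ and $J=2j$. Consider the columns in $x>0$ throughout which
$j+\eta_0/2\le Y/h\le j+\eta_0$. Exactly $J$ cells of each such column lie in the gap. On these
columns $x\asymp(Rh)^{1/2}$ and $Y'\asymp(h/R)^{1/2}$, so there are $N\asymp(R/h)^{1/2}$ of them. The
nearest-point shift differs from $(Y-jh)\nu$ by $O(h/N)$, and $Y$ varies by $O(h/N)$ over one
column. After a translation, Assumption~\ref{ass:channel} holds with $\eta=\eta_0/2$ and bounded
$\kappa$. Apply Theorem~\ref{thm:leak}(a).
\end{proof}

\begin{remark}[the leak is the cause]
In the channel of Theorem~\ref{thm:leak}(b), keep the extrapolation \eqref{eq:cellwise} and replace
only $b_s$ by $b_c$. For small $\eta$, Theorem~\ref{thm:stab} applied to $(u_h,p_h-\phi_I)$ gives
$\|u_h\|_V\lesssim h^{m+1}|\phi|_{m+1,\Omega}$ for every $N$. The threshold $\eta N\asymp1$ is also
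sharp. For fixed $J$, the discrete Poincar\'e inequality gives $\|q\|\lesssim N|q|_h$ on $Q_h^0$, so
$|(b_s-b)(u,q)|\lesssim\eta N\|u\|_V|q|_S$. The proof of Theorem~\ref{thm:stab} then shows that the
standard scheme is uniformly stable while $\eta N$ is small.
\end{remark}

\begin{remark}[locality]
The pair $(u,p)$ of Step~4 is supported in the passage. Theorem~\ref{thm:leak}(a) and
Corollary~\ref{cor:discs} therefore hold whatever conditions are imposed on the outer boundary,
including the outflow conditions of~\cite{WA}. They do not contradict the theorem of~\cite{WA},
which needs a shift that is small relative to the inf-sup constant. They show that a shift that is
merely small relative to $h$ is not enough.
\end{remark}

\section{Conclusion}\label{sec:concl}

The standard shifted continuity equation allows wall cells to create and destroy mass. In a long
passage these sources add up, and resolving the cross-section with any fixed number of cells does
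not prevent it. Writing the correction of the cell balance in flux form removes the mechanism. With
block extrapolation, the resulting scheme has a domain-independent stability constant, satisfies the
body-fitted error estimate on resolved geometries, and admits a block preconditioner whose GMRES
bound sees the domain only through its Hardy constant.

The positive results concern no-slip conditions and uniform Cartesian grids. In unresolved gaps they
give stability and solver bounds, but no error estimate. We have not optimised the block size or the
ball radius, and we report no computations. The lower bounds are planar and concern grid-aligned
passages. We do not claim that the leak accounts for all of the iteration counts observed
in~\cite{WA}.

\begin{thebibliography}{99}
\bibitem{Anc} A.~Ancona, On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$,
J. London Math. Soc. 34 (1986), 274--290.
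\bibitem{ACS1} N.~M. Atallah, C.~Canuto, G.~Scovazzi, Analysis of the shifted boundary method for the
Stokes problem, Comput. Methods Appl. Mech. Engrg. 358 (2020), 112609.
\bibitem{ACS2} N.~M. Atallah, C.~Canuto, G.~Scovazzi, The high-order Shifted Boundary Method and its
analysis, Comput. Methods Appl. Mech. Engrg. 394 (2022), 114885.
\bibitem{BP} M.~Bercovier, O.~Pironneau, Error estimates for finite element method solution of the
Stokes problem in the primitive variables, Numer. Math. 33 (1979), 211--224.
\bibitem{BDT} J.~H. Bramble, T.~Dupont, V.~Thom\'ee, Projection methods for Dirichlet's problem in
approximating polygonal domains with boundary-value corrections, Math. Comp. 26 (1972), 869--879.
\bibitem{BS} S.~C. Brenner, L.~R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed.,
Springer, 2008.
\bibitem{Bre} F.~Brezzi, On the existence, uniqueness and approximation of saddle-point problems
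arising from Lagrangian multipliers, RAIRO Anal. Num\'er. 8 (1974), 129--151.
\bibitem{BHL} E.~Burman, P.~Hansbo, M.~G. Larson, A cut finite element method with boundary value
correction for the incompressible Stokes' equations, arXiv:1801.07463.
\bibitem{CO} E.~V. Chizhonkov, M.~A. Olshanskii, On the domain geometry dependence of the LBB
condition, M2AN Math. Model. Numer. Anal. 34 (2000), 935--951.
\bibitem{CS} B.~Cockburn, M.~Solano, Solving Dirichlet boundary-value problems on curved domains by
extensions from subdomains, SIAM J. Sci. Comput. 34 (2012), A497--A519.
\bibitem{Gap} J.~H. Collins, K.~Li, A.~Lozinski, G.~Scovazzi, Gap-SBM: a new conceptualization of the
shifted boundary method with optimal convergence for the Neumann and Dirichlet problems,
arXiv:2508.09613.
\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, M.~H. Schultz, Variational iterative methods for
nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983), 345--357.
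\bibitem{JC} H.~Johansen, P.~Colella, A Cartesian grid embedded boundary method for Poisson's equation
on irregular domains, J. Comput. Phys. 147 (1998), 60--85.
\bibitem{LNO} H.~Liu, M.~Neilan, M.~B. Otus, A divergence-free finite element method for the Stokes
problem with boundary correction, arXiv:2105.10409.
\bibitem{MS} A.~Main, G.~Scovazzi, The shifted boundary method for embedded domain computations.
Part I: Poisson and Stokes problems, J. Comput. Phys. 372 (2018), 972--995.
\bibitem{SKKM} E.~Sande, T.~Koch, M.~Kuchta, K.-A. Mardal, On a robust inf-sup condition for the Stokes
problem in slender domains, with application to preconditioning, preprint.
\bibitem{Sta} G.~Starke, Field-of-values analysis of preconditioned iterative methods for nonsymmetric
elliptic problems, Numer. Math. 78 (1997), 103--117.
\bibitem{Ver} R.~Verf\"urth, Error estimates for a mixed finite element approximation of the Stokes
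equations, RAIRO Anal. Num\'er. 18 (1984), 175--182.
\bibitem{WA} M.~Wichrowski, A.~Ajith, Block preconditioning for Shifted Boundary Method discretisations
of the Stokes problem, arXiv preprint, July 2026.
\bibitem{XXG} Q.~Xin, Y.~Xie, S.~Gong, A geometry-robust Ne\v{c}as-type inequality for Stokes
preconditioning, arXiv:2611.11442.
\bibitem{XXZGX} Q.~Xin, Y.~Xie, C.-S. Zhang, S.~Gong, J.~Xu, Uniform inf-sup norm equivalence and robust
operator preconditioning for Stokes flow in tight domains with periodic pillars, arXiv:2609.06999.
\bibitem{Xu} D.~Xu, O.~Colom\'es, A.~Main, K.~Li, N.~Atallah, N.~Abboud, G.~Scovazzi, A weighted shifted
boundary method for immersed moving boundary simulations of Stokes' flow, J. Comput. Phys. 510 (2024),
113095.
\bibitem{Zor} R.~Zorrilla, R.~Rossi, G.~Scovazzi, C.~Canuto, A.~Rodr\'iguez-Ferran, A shifted boundary
method based on extension operators, Comput. Methods Appl. Mech. Engrg. 421 (2024), 116782.
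\end{thebibliography}
\end{document}
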